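\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\sF}{\mathsf{F}}
\newcommand{\sT}{\mathsf{T}}
\newcommand{\sK}{\mathsf{K}}
\newcommand{\tB}{\widetilde{B}}
\newcommand{\tD}{\widetilde{\Delta}}
\newcommand{\hD}{\widehat{\Delta}}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\title{Exact Efficiency Bounds and Simultaneous Confidence Bands for Smooth Ratios of Quantile Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Confidence bands for a ratio of quantile functions are usually built around the ratio of the empirical quantiles. We determine how much can be gained when the ratio is smooth. We consider two independent samples of size $n$, a compact range of quantile levels and a log-ratio of known H\"older smoothness $s>1$. The quantile densities of the log-data are positive and H\"older continuous, and have exact roughness $\beta\in(0,1)$ on a finite union $S$ of intervals. If $\beta\ge\min\{s-1,(2s+1)/6\}$, nothing can be gained in a local asymptotic minimax sense. Below this threshold the fine structure of the two samples can be matched, and the optimal limit is an explicit Gaussian process in which one Brownian bridge is pinned to zero on $S$. If $S$ covers the range of interest, two cross-sections are then as accurate as the empirical ratio from a rank-preserving panel of $2n$ individuals. One estimator attains the bound on both sides of the threshold without knowing $\beta$ or $S$. It yields a band whose asymptotic validity does not require roughness.
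\end{abstract}

\section{Introduction}

Consider positive random variables $X_1$ and $X_2$ with quantile functions $Q_1$ and $Q_2$, observed through two independent samples of size $n$. We are interested in
\[
g(p)=\frac{Q_2(p)}{Q_1(p)},\qquad \Delta(p)=\log g(p)=\Q_2(p)-\Q_1(p),
\]
where $\Q_j=\log Q_j$. For incomes in two years, a power of $g$ minus one is the growth incidence curve of Ravallion and Chen (2003). A band for $\Delta$ transforms into a band for either curve.

Dunker, Klasen and Krivobokova (2017) construct simultaneous bands around the difference $\hD=\widehat\Q_2-\widehat\Q_1$ of the empirical quantile functions. With quantile densities $q_j=\Q_j'$ and independent Brownian bridges $B$ and $\tB$, the limit of $\sqrt n(\hD-\Delta)$ can be written as
\begin{equation}\label{eq:split}
\frac{q_2-q_1}{\sqrt2}\,B+\frac{q_1+q_2}{\sqrt2}\,\tB .
\end{equation}
The first term is the error that would remain if $2n$ individuals were observed in both years and kept their ranks. The second arises because the $k$-th order statistics of the two samples belong to different population ranks. It always has the larger variance, and by far when the distributions are similar.

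In contrast, Dominici et al.\ (2005) treat $\Delta$ as a smooth function and leave the distributions otherwise unspecified. Their target is the difference of the means. We ask whether smoothness of $\Delta$ allows narrower bands for $\Delta$ itself.

The answer depends on the roughness of the distributions. If $\Delta$ is smooth, then $q_1$ and $q_2$ have the same fine structure, and a feature visible in both samples marks the same population rank. Suppose that $\Delta$ has H\"older smoothness $s>1$ and that the $q_j$ have exact roughness $\beta<1$ on a set $S$, in the sense of Assumptions \ref{a:smooth} and \ref{a:rough} below. We show that the critical roughness is
\begin{equation}\label{eq:crit}
\beta_s=\min\Big\{s-1,\ \frac{2s+1}{6},\ 1\Big\}.
\end{equation}
For $\beta\ge\beta_s$ the limit \eqref{eq:split} is locally asymptotically minimax on compact ranges of $p$. For $\beta<\beta_s$ the bridge $\tB$ can be replaced by a bridge pinned to zero on $S$, and the resulting limit is minimax. The middle term in \eqref{eq:crit} is the least expected one. For $(2s+1)/6\le\beta<s-1$ the two distributions do share their fine structure, but no procedure can exploit it.

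Asymptotic minimaxity of empirical distribution functions in unrestricted models is classical, see Millar (1979). The closest efficiency theory for restricted two-sample models that we know is due to Athey et al.\ (2023). They link the two distributions by a parametric transformation and work with finite Fisher information. In our model the link is nonparametric, and it is useless for smooth densities. That irregularity helps to estimate a single shift is well known, and Castillo and Cator (2011) obtain fast rates for an unknown irregular symmetric signal. Here the quantity to be recovered is a random, Brownian-like shift between ranks, and the gain appears in the limit process at the rate $\sqrt n$. We are not aware of an earlier efficiency bound for this model. Our matching step adapts the gradient method of Lucas and Kanade (1981) for image registration. The lower bound combines the equivalence theorem of Nussbaum (1996) with random perturbations on fine scales, as in Bickel and Ritov (1988), and with moment matching, as in Lepski et al.\ (1999).

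Section \ref{sec:est} introduces the estimator and its Gaussian approximation. Section \ref{sec:bands} contains the band, the lower bounds and their consequences for the bands of Dunker et al.\ (2017). An example follows in Section \ref{sec:ex}, and Section \ref{sec:con} concludes. The proofs are in the Appendix.

\section{Estimation and asymptotic distribution}\label{sec:est}

Fix compact intervals $I$ and $J\subset(0,1)$ with $I$ in the interior of $J$. Bands are built on $I$, and nothing is assumed outside $J$. We write $C^a$ for the H\"older space of functions with $\lceil a\rceil-1$ bounded derivatives, the last of which is H\"older with exponent $a+1-\lceil a\rceil$. Let $s>1$ and $L\ge1$.

\begin{assumption}\label{a:smooth}
On $J$ the quantile densities $q_j=\Q_j'$ exist and satisfy $1/L\le q_j\le L$ and $|q_j(v)-q_j(v')|\le L|v-v'|^{1/L}$. Moreover, $\|q_2-q_1\|_{C^{s-1}(J)}\le L$.
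\end{assumption}

Let $\beta\in(0,1)$, and let $S$ be a finite, possibly empty, union of disjoint closed intervals of positive length in the interior of $J$.

\begin{assumption}\label{a:rough}
On each component of $S$ and for $j=1,2$ we have $|q_j(v)-q_j(v')|\le L|v-v'|^\beta$, and
\[
\int_A\{q_j(v+h)-q_j(v)\}^2\,dv\ \ge\ |A|\,h^{2\beta}/L
\]
whenever $0<h\le|A|/L$ and the intervals $A$ and $A+h$ lie in that component.
\end{assumption}

\subsection{Aligned quantile ratio estimator}

The estimator uses $s$ and $J$, but not $\beta$, $S$ or $L$. If $s>5/2$ we replace $s$ by $5/2$, which does not change $\beta_s$. Set
\[
N=\lceil\log n\rceil,\quad b=\big\lceil N^6n^{1-1/\{2(s-\beta_s)\}}\big\rceil,\quad w=\frac bn,\quad t=N^2\sqrt n\,w^s,\quad \ell=w\Big\lfloor\frac1{Nw}\Big\rfloor,
\]
and let $n$ be so large that $\ell>0$. Let $\mathcal X_j(k)$ be the $k$-th order statistic of the $j$-th log-sample. With the shift $\sF x(k)=x(k+1)$ and the polynomial $\mu(x)=(x+\dots+x^b)/b$, define
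\[
Z_j=(\sF^b-1)^3\mu(\sF)^N\mathcal X_j,\qquad \dot Z_j(k)=n\{Z_j(k)-Z_j(k-1)\}.
\]
Thus $Z_j$ is a third difference of smoothed order statistics. It suppresses $\Delta$ and retains the fine structure.

A \emph{window} is an interval $A=(i\ell,(i+1)\ell]$, $i\in\mathbb N$, which lies in $J$ together with its two neighbours. Let $p_A$ be its right endpoint and $\langle\cdot\rangle_A$ the average over all $k$ with $k/n\in A$. Put
\[
\widehat E_A=\langle\dot Z_1\dot Z_2\rangle_A,\qquad \widehat D_A=\langle(Z_2-Z_1)\dot Z_1\rangle_A .
\]
The statistic $\widehat E_A$ measures the common fine structure. Where it is large, $\widehat D_A/\widehat E_A$ estimates the mismatch of the population ranks. For $x\in[1,2]$ let $\widehat\cN_x=\{p_A:\widehat E_A>xt^2\}$, and let $\widehat d_x$ be the polygon through $(0,0)$, $(1,0)$ and the points $(p_A,\widehat D_A/\widehat E_A)$ with $p_A\in\widehat\cN_x$. The aligned estimator is
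\[
\tD(p)=\widehat\Q_2\{p-\widehat d(p)/2\}-\widehat\Q_1\{p+\widehat d(p)/2\},\qquad \widehat d=\int_1^2\widehat d_x\,dx,
\]
with arguments truncated to $[1/n,1]$.

\subsection{Approximation by pinned Brownian bridges}

For a compact set $\cN\subset(0,1)$, let $\Pi_\cN f$ equal $f$ on $\cN$, vanish at $0$ and $1$, and be linear on the remaining intervals. By the Markov property, $\Pi_\cN\tB$ is the conditional expectation of $\tB$ given its values on $\cN$. For a linear operator $\Pi$ write
\[
W[\Pi]=\frac{q_2-q_1}{\sqrt2}\,B+\frac{q_1+q_2}{\sqrt2}\,(\tB-\Pi\tB),\qquad W_\cN=W[\Pi_\cN].
\]
Then $W_\emptyset$ is the process \eqref{eq:split}, and on $S$ the process $W_S$ reduces to its first term.

\begin{theorem}\label{t:approx}
Under Assumption \ref{a:smooth} there are non-random finite sets $\cN_x$, $x\in[1,2]$, depending on $n$ and on the distributions, and versions of $B$ and $\tB$ such that
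\[
\sup_I\big|\sqrt n(\tD-\Delta)-W[\Pi_n]\big|=O_P(N^{-1/3}),\qquad \Pi_n=\int_1^2\Pi_{\cN_x}\,dx .
\]
If Assumption \ref{a:rough} also holds with $\beta<\beta_s$, then for large $n$ every $\cN_x$ contains all $p_A$ with $A\subset S$. Both statements are uniform over the distributions that satisfy the assumptions.
\end{theorem}

\begin{corollary}\label{c:dom}
Let $c$ be a positive continuous function on $I$ and $\delta>0$. Uniformly under Assumption \ref{a:smooth},
\[
\Prob\big(\sqrt n|\tD-\Delta|\le c+\delta\text{ on }I\big)\ge\Prob\big(|W_\emptyset|\le c\text{ on }I\big)-o(1).
\]
If Assumption \ref{a:rough} also holds with $\beta<\beta_s$, the same is true with $W_S$ in place of $W_\emptyset$.
\end{corollary}

Hence, under Assumption \ref{a:smooth}, $\tD$ is to first order never worse than $\hD$. Since this holds uniformly, the gain is not paid for at nearby distributions, as it would be for an estimator of Hodges type.

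\section{Simultaneous confidence bands}\label{sec:bands}

Fix $\alpha\in(0,1)$ and let $c_\alpha$ be the $(1-\alpha)$-quantile of the Kolmogorov distribution, the law of $\sup_{[0,1]}|B|$.

\subsection{Confidence bands with alignment}

Let $\widehat q_j(p)=n^{1/4}\{\widehat\Q_j(p+n^{-1/4})-\widehat\Q_j(p)\}$ and $\widehat\Pi=\int_1^2\Pi_{\widehat\cN_x}dx$. Define $W^*$ like $W[\widehat\Pi]$, with $\widehat q_j$ in place of $q_j$ and with bridges independent of the data. Put $\varepsilon_n=N^{-1/15}$. Conditionally on the data, let $\widehat\sigma(p)-\varepsilon_n$ be the standard deviation of $W^*(p)$, and let $\widehat c$ be the $(1-\alpha)$-quantile of $\sup_I|W^*|/\widehat\sigma$.

\begin{theorem}\label{t:band}
Uniformly under Assumption \ref{a:smooth},
\[
\Prob\big\{|\tD-\Delta|\le n^{-1/2}(\widehat c+\varepsilon_n)\widehat\sigma\text{ on }I\big\}\ge1-\alpha-o(1).
\]
If Assumption \ref{a:rough} also holds with $\beta<\beta_s$, and $I$ lies in the interior of $S$, then uniformly on $I$
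\[
(\widehat c+\varepsilon_n)\widehat\sigma\le c_\alpha|q_2-q_1|/\sqrt2+o_P(1).
\]
\end{theorem}

In the second case the Kolmogorov critical value suffices although $q_1$ and $q_2$ need not be proportional. If in addition $g$ is constant, the band has width $o_P(n^{-1/2})$.

\subsection{Lower bounds}

Fix positive continuous functions $q_1^0,q_2^0$ on $J$ and $c$ on $I$. Let $\mathcal P(\eta,L)$ be the set of pairs of distributions that satisfy Assumptions \ref{a:smooth} and \ref{a:rough} and $\max_j\sup_J|q_j-q_j^0|\le\eta$. The best coverage that a band of half-width $c/\sqrt n$ can guarantee near $(q_1^0,q_2^0)$ is
\[
\mathcal C=\lim_{\eta\downarrow0}\ \lim_{L\to\infty}\ \limsup_{n\to\infty}\ \sup_T\ \inf_{\mathcal P(\eta,L)}\Prob\big(\sqrt n|T-\Delta|\le c\text{ on }I\big).
\]
Here $T$ ranges over all estimators, which may be randomized and may depend on all parameters of the class. The two outer limits exist by monotonicity. Write $W_S^0$ for $W_S$ with $q_j=q_j^0$.

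\begin{theorem}\label{t:minimax}
For all $s>1$, $\beta\in(0,1)$ and $S$ as above,
\[
\mathcal C=\begin{cases}
\Prob(|W^0_\emptyset|\le c\text{ on }I)&\text{if }\beta\ge\beta_s,\\[2pt]
\Prob(|W^0_S|\le c\text{ on }I)&\text{if }\beta<\beta_s.
\end{cases}
\]
In both cases the value is attained by $T=\tD$.
\end{theorem}

The theorem also applies to bands of random width. Taking $T$ to be the midpoint, it bounds the probability that a band covers $\Delta$ and has half-width at most $c/\sqrt n$. For $S=\emptyset$ the least favourable quantile functions in the proof are infinitely differentiable. So for regular distributions no finite order of smoothness of the ratio improves on $\hD$.

When nothing can be gained, the bound can be compared with a single bridge.

\begin{theorem}\label{t:kolm}
For positive continuous $q_1,q_2,c$ on $I$,
\[
\Prob(|W_\emptyset|\le c\text{ on }I)\le\Prob\big\{(q_1^2+q_2^2)^{1/2}|B|\le c\text{ on }I\big\}.
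\]
\end{theorem}

For proportional quantile densities, the plug-in band of Dunker et al.\ (2017) has asymptotic half-width $c_\alpha\{(q_1^2+q_2^2)/n\}^{1/2}$. Let $S=\emptyset$ or $\beta\ge\beta_s$. By Theorems \ref{t:minimax} and \ref{t:kolm}, no locally uniformly valid band of this shape can use a constant below the $(1-\alpha)$-quantile of $\sup_I|B|$, whether or not the $q_j$ are proportional. This quantile tends to $c_\alpha$ as $I\uparrow(0,1)$.

There is also a consequence for the direct band in Theorem 4 of their 2017 preprint. For equal sample sizes and positive continuous $q_j$ on $(0,1)$, its limits on $I$ are $\hD\pm c_\alpha(q_1+q_2)/\sqrt{2n}+o_P(n^{-1/2})$. Applying Theorem \ref{t:kolm} above and letting $I\uparrow(0,1)$, its asymptotic coverage is at most
\[
\Prob\Big\{|B|\le c_\alpha\,\frac{q_1+q_2}{\{2(q_1^2+q_2^2)\}^{1/2}}\text{ on }(0,1)\Big\}.
\]
The fraction is at most one, with equality only where $q_1=q_2$. Since $B$ has full support, the coverage $1-\alpha$ stated there can hold only if $q_1\equiv q_2$.

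\section{An example}\label{sec:ex}

Take any $\beta\in(0,1)$, a large integer $M$ and a small $\epsilon>0$, and set
\[
q_1(v)=0.7+\epsilon\sum_{l\ge1}M^{-l\beta}\sin(2\pi M^lv),\qquad q_2=q_1+0.3 .
\]
The ratio of the scales is about $0.7$, as in the first simulation setting of Dunker et al.\ (2017). Since $\Delta$ is linear we may use $s=5/2$, so that $\beta_s=1$. Step 2 of the proof of Theorem \ref{t:minimax} verifies Assumption \ref{a:rough} for every $S$. As $\epsilon\to0$, the asymptotic variance of $\sqrt n\,\hD(p)$ tends to $1.49\,p(1-p)$, whereas that of $\sqrt n\,\tD(p)$ is $0.045\,p(1-p)$. For each fixed small $\epsilon$, the aligned band is therefore asymptotically about $5.75$ times narrower. This corresponds to a factor of $33$ in sample size.

Roughness also helps at a distance. If $p<p_S=\min S$, the pinned bridge has variance $p(1-p/p_S)$ instead of $p(1-p)$. Fine structure in the middle of the distribution thus sharpens inference about the lower quantiles.

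\section{Conclusion}\label{sec:con}

Under Assumptions \ref{a:smooth} and \ref{a:rough} with $S\neq\emptyset$, the empirical quantile ratio can be improved to first order exactly when $\beta<\beta_s$, and Theorem \ref{t:minimax} gives the size of the improvement. The results are asymptotic. They concern equal sample sizes, a fixed compact range of quantile levels and known $s$. The logarithmic tuning factors were chosen to keep the proofs short and are not meant for practical sample sizes.

\section*{References}
\begingroup\small\parindent=0pt\parskip=3pt

Anderson, T.W. (1955). The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. \emph{Proc. Amer. Math. Soc.} 6, 170--176.

Athey, S., Bickel, P.J., Chen, A., Imbens, G.W. and Pollmann, M. (2023). Semiparametric estimation of treatment effects in randomized experiments. \emph{J. R. Stat. Soc. B} 85. arXiv:2109.02603.

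Bickel, P.J. and Ritov, Y. (1988). Estimating integrated squared density derivatives: sharp best order of convergence estimates. \emph{Sankhy\=a A} 50, 381--393.

Burchard, A. and Schmuckenschl\"ager, M. (2001). Comparison theorems for exit times. \emph{Geom. Funct. Anal.} 11, 651--692.

Castillo, I. and Cator, E. (2011). Semiparametric shift estimation based on the cumulated periodogram for non-regular functions. \emph{Electron. J. Stat.} 5.

Cs\"org\H o, M. and R\'ev\'esz, P. (1978). Strong approximations of the quantile process. \emph{Ann. Statist.} 6, 882--894.

Devroye, L., Mehrabian, A. and Reddad, T. (2018). The total variation distance between high-dimensional Gaussians with the same mean. arXiv:1810.08693.

Dominici, F., Cope, L., Naiman, D.Q. and Zeger, S.L. (2005). Smooth quantile ratio estimation. \emph{Biometrika} 92, 543--557.

Dunker, F., Klasen, S. and Krivobokova, T. (2017). Asymptotic distribution and simultaneous confidence bands for ratios of quantile functions. arXiv:1710.09009. A later version appeared in \emph{Electron. J. Stat.} 13 (2019), 4391--4415. Our comments refer to the preprint.

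It\^o, K. and Nisio, M. (1968). On the convergence of sums of independent Banach space valued random variables. \emph{Osaka J. Math.} 5, 35--48.

Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. \emph{Probab. Theory Related Fields} 113, 221--253.

Lucas, B.D. and Kanade, T. (1981). An iterative image registration technique with an application to stereo vision. \emph{Proc. 7th IJCAI}, 674--679.

Millar, P.W. (1979). Asymptotic minimax theorems for the sample distribution function. \emph{Z. Wahrsch. Verw. Gebiete} 48, 233--252.

Nussbaum, M. (1996). Asymptotic equivalence of density estimation and Gaussian white noise. \emph{Ann. Statist.} 24, 2399--2430.

Ravallion, M. and Chen, S. (2003). Measuring pro-poor growth. \emph{Econom. Lett.} 78, 93--99.

\endgroup

\appendix
\section{Appendix}

Throughout, $n$ is large, and constants and $O_P$-terms are uniform over the class of distributions under consideration.

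\subsection{Proofs of Section \ref{sec:est}}

Recall that now $s\le5/2$. Then $1\le s-\beta_s\le3/2$ and $4\beta_s-1\le2(s-\beta_s)$. Hence $N^6\le\sqrt n\,w^{s-\beta_s}\le CN^9$ and $w^{4\beta_s-1}\ge1/n$, which gives
\begin{equation}\label{eq:par}
w\ge N^6n^{-1/2},\qquad N^8w\le N^8w^{\beta_s}\le t\le CN^{11}w^{\beta_s},\qquad t^2\ge N^{16}\sqrt{w/n}.
\end{equation}
Also $w\le2N^6n^{-1/3}$ and $\ell\sim1/N$, so there are $O(N)$ windows.

Write $\mathcal X_j(k)=\Q_j(V_{j,k})$ with uniform order statistics $V_{j,k}$, and let $d(p)=V_{2,\lceil np\rceil}-V_{1,\lceil np\rceil}$. With probability tending to one, all $V_{j,k}$ that enter $\widehat E_A$ and $\widehat D_A$ lie in $J$. We may therefore redefine $\Q_j$ outside $J$ so that $q_1$ is bounded and continuous on $\R$ and $\|q_2-q_1\|_{C^{s-1}(\R)}\le C$. Monotonicity of the extensions is not needed.

Let $\sT f(v)=\Ex f(v+\mathcal E/n)$ with $\mathcal E$ standard exponential. Integration by parts gives $(\sT f)'=n(\sT-1)f$, and so
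\begin{equation}\label{eq:der}
\{\mu(\sT)f\}'=w^{-1}(\sT^b-1)f .
\end{equation}
Define
\[
\sK=(\sT^b-1)^3\mu(\sT)^N,\quad z_j=\sK\Q_j,\quad e_A^2=\frac1\ell\int_A(z_1')^2,\quad \bar e_A=\max(e_A,t).
\]
The operator $(\sT^b-1)^3$ is the expectation of a product of three differences with independent steps. It annihilates quadratic polynomials, and the steps have $L^3$-norm $O(w)$. Taylor's formula for $\Delta$ and $\Delta'$ therefore gives
\begin{equation}\label{eq:bias}
\|z_2-z_1\|_\infty\le Cw^s=\frac{Ct}{N^2\sqrt n},\qquad\|z_2'-z_1'\|_\infty\le Cw^{s-1}\le\frac{Ct}{N^8}.
\end{equation}

\begin{lemma}\label{l:stable}
Let $\rho=N/\sqrt n$. For every window $A$ and all points $v_k,\tilde v_k$ within distance $\rho$ of $k/n$,
\[
\langle z_1'(v_k)z_1'(\tilde v_k)\rangle_A=e_A^2+O(N^{-2})\,\bar e_A^2 .
\]
\end{lemma}

\begin{proof}
Split $A$ into intervals $A'$ of length $w$. Each contains $b$ points $k/n$. By \eqref{eq:der}, $\|z_1^{(N)}\|_\infty\le C(2/w)^{N-1}$. Within distance $2w$ of the centre of $A'$, the function $z_1'$ thus differs from its Taylor polynomial $P$ of degree $N-2$ by at most $C4^N/(N-1)!\le n^{-10}$.

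Markov's inequality for polynomials gives $\sup_{A'}|P^{(i)}|\le(2N^2/w)^i\sup_{A'}|P|$. Expansion in Legendre polynomials gives $\sup_{A'}|P|\le N(w^{-1}\int_{A'}P^2)^{1/2}$. Since $\rho/w\le N^{-5}$, we obtain for $v\in A'$ and $|h|\le\rho$
\[
|z_1'(v+h)-z_1'(v)|\le CN^{-2}\Big\{\frac1w\int_{A'}(z_1')^2\Big\}^{1/2}+Cn^{-10}.
\]
Hence $\langle\{z_1'(v_k)-z_1'(k/n)\}^2\rangle_A^{1/2}\le CN^{-2}\bar e_A$ for every admissible choice of the $v_k$. By the mean value theorem, one such choice has $\langle z_1'(v_k)^2\rangle_A=e_A^2$. The Cauchy--Schwarz inequality completes the proof.
\end{proof}

\begin{lemma}\label{l:align}
Under Assumption \ref{a:smooth},
\[
\max_A\frac{|\widehat E_A-e_A^2|}{\bar e_A^2}=O_P(N^{-2}),\qquad
\max_A\frac{\sqrt n\,|\widehat D_A-d(p_A)e_A^2|}{\bar e_A^2}=O_P(N^{-1/3}).
\]
\end{lemma}

\begin{proof}
\emph{Independent spacings.} Only ranks up to $k_1=\lfloor n\max J\rfloor$ are involved. With respect to the first $k_1$ points of a Poisson process of rate $n$, the vector $(V_{j,1},\dots,V_{j,k_1})$ has density
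\[
\frac{\Prob[\mathrm{Poi}\{n(1-v_{k_1})\}=n-k_1]}{\Prob\{\mathrm{Poi}(n)=n\}}\,1\{v_{k_1}<1\}\le C\sqrt{\frac n{n-k_1}}\le C .
\]
It thus suffices to prove the lemma when the $V_{j,k}$ are the points of two independent Poisson processes. Let $\mathcal G_k$ be generated by the first $k$ points of both.

Since $\dot Z_j=w^{-1}(\sF^b-1)^4\mu(\sF)^{N-1}\mathcal X_j$, equation \eqref{eq:der} shows that
\[
\xi_j(k)=Z_j(k)-z_j(V_{j,k}),\qquad\dot\xi_j(k)=\dot Z_j(k)-z_j'(V_{j,k})
\]
have mean zero given $\mathcal G_k$. The two filters have degree at most $(N+3)b$, and their absolute coefficients sum to at most $8$ and $16/w$. Moreover, $\Q_j(V_{j,k+i})-\Q_j(V_{j,k}+i/n)$ has conditional $L^2$-norm at most $C\sqrt i/n$. So the conditional $L^2$-norms of $\xi_j(k)$ and $\dot\xi_j(k)$ are at most $C\nu$ and $C\nu/w$, where $\nu=\sqrt{Nw/n}$.

If $Y_k$ is $\mathcal G_{k+(N+3)b}$-measurable and $\Ex(Y_k\mid\mathcal G_k)=0$, then terms at least $(N+3)b$ apart are orthogonal. Therefore
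\begin{equation}\label{eq:orth}
\|\langle Y_k\rangle_A\|_{L^2}\le CN\sqrt w\,\langle\Ex Y_k^2\rangle_A^{1/2}.
\end{equation}

\emph{Noise terms.} Let $G_k\in\mathcal G_k$ be the event that $|V_{j,k}-k/n|\le\rho/2$ for $j=1,2$ and $n(V_{1,k}-V_{1,k-1})\le2N$. With probability tending to one all $G_k$ occur, so we may multiply the $k$-th summand of any average by $1_{G_k}$. Put $y_k=t+\sup_{|v-k/n|\le\rho}|z_1'(v)|$. Lemma \ref{l:stable} gives $\langle y_k^2\rangle_A\le C\bar e_A^2$. On $G_k$, \eqref{eq:bias} and $\rho\le w$ give
\[
|z_j'(V_{j,k})|\le Cy_k,\qquad|z_2(V_{2,k})-z_1(V_{1,k})|\le Cwy_k .
\]
By \eqref{eq:par},
\[
\Theta_A:=N\sqrt w\Big(\nu\bar e_A+\frac{\nu^2}w\Big)=\frac{N^{3/2}w\,\bar e_A}{\sqrt n}+\frac{N^2\sqrt w}n\le\frac{C\bar e_A^2}{N^6\sqrt n}.
\]
The noise terms of $\widehat E_A$ are the averages of $z_1'\dot\xi_2$, $z_2'\dot\xi_1$ and $\dot\xi_1\dot\xi_2$. The samples are independent, so \eqref{eq:orth} applies and bounds their $L^2$-norms by $C\Theta_A/w\le CN^{-12}\bar e_A^2$. In $\widehat D_A$, the averages of $(\xi_2-\xi_1)z_1'$, $\{z_2(V_{2,k})-z_1(V_{1,k})\}\dot\xi_1$ and $\xi_2\dot\xi_1$ are bounded in the same way by $C\Theta_A$.

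The remaining product $\xi_1\dot\xi_1$ is not centred. Let $\zeta_k=n\{z_1(V_{1,k})-z_1(V_{1,k-1})\}-z_1'(V_{1,k})$. This is $\mathcal G_k$-measurable, and $|\zeta_k|\le CNy_k$ on $G_k$. From $\dot\xi_1(k)=n\{\xi_1(k)-\xi_1(k-1)\}+\zeta_k$ we get
\[
\xi_1(k)\dot\xi_1(k)=\xi_1(k)\zeta_k+\frac n2\{\xi_1(k)^2-\xi_1(k-1)^2\}+\frac1{2n}\{\dot\xi_1(k)-\zeta_k\}^2 .
\]
Insert $1_{G_k}$ in the first and third terms. By \eqref{eq:orth}, the first average has $L^1$-norm at most $CN\Theta_A$. The second telescopes and has $L^1$-norm at most $C\nu^2/\ell\le C\Theta_A$. The third has $L^1$-norm at most $C(\nu^2/w^2+N^2\bar e_A^2)/n\le C\Theta_A+CN^2\bar e_A^2/n$.

Summing over the $O(N)$ windows, the noise in $\widehat E_A$ and in $\sqrt n\,\widehat D_A$ is $O_P(N^{-4})\bar e_A^2$, simultaneously in $A$.

\emph{Main terms.} By Lemma \ref{l:stable} and \eqref{eq:bias}, $\langle z_1'(V_{1,k})z_2'(V_{2,k})\rangle_A=e_A^2+O(N^{-2})\bar e_A^2$. This proves the first claim. The main term of $\widehat D_A$ is, for some $\tilde v_k$ between $V_{1,k}$ and $V_{2,k}$,
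\[
\langle d(k/n)\,z_1'(\tilde v_k)z_1'(V_{1,k})\rangle_A+O(N^{-2}n^{-1/2})\,\bar e_A^2 .
\]
Now $d(k/n)$ is a centred random walk, so $\sqrt n\max_{k\le k_1}|d(k/n)|=O_P(1)$. By Doob's inequality, the oscillation of $\sqrt n\,d$ over a window has sixth moment $O(N^{-3})$. Its maximum over the windows is thus $O_P(N^{-1/3})$. Replacing $d(k/n)$ by $d(p_A)$ and using Lemma \ref{l:stable} gives the second claim.
\end{proof}

\begin{lemma}\label{l:energy}
Under Assumptions \ref{a:smooth} and \ref{a:rough} with $\beta<\beta_s$, we have $\min_{A\subset S}e_A/t\to\infty$.
\end{lemma}

\begin{proof}
Let $0\le\chi\le1$ vanish outside $A$, equal one on the middle half of $A$, and have Lipschitz constant $4/\ell$. Put $f=\chi q_1$ and $\omega(h)=\|f(\cdot+h)-f\|_2$. Assumption \ref{a:rough} gives $\omega(h)^2\le CN^2h^{2\beta}$ for all $h>0$, and $\omega(h)^2\ge h^{2\beta}/(CN)$ for $h\le\ell/(4L)$.

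By Plancherel's theorem, $2\pi\omega(h)^2=\int|e^{i\lambda h}-1|^2|\widehat f(\lambda)|^2d\lambda$. The upper bound on $\omega$ thus yields $\int_{a\le|\lambda|\le2a}|\widehat f|^2\le CN^2a^{-2\beta}$ for all $a>0$. Let $\Lambda=N^{2/\min(\beta,1-\beta)}$. Summation over dyadic shells shows that the frequencies outside $1/(\Lambda h)\le|\lambda|\le\Lambda/h$ contribute at most
\[
CN^2(\Lambda^{-2\beta}+\Lambda^{-2(1-\beta)})h^{2\beta}\le CN^{-2}h^{2\beta}
\]
to $\omega(h)^2$. Take $h=2\Lambda Nw$. The lower bound on $\omega$ then gives $\int_\Omega|\widehat f|^2\ge w^{2\beta}/(CN)$, where $\Omega=\{\lambda:\Lambda^{-2}\le2Nw|\lambda|\le1\}$.

The Fourier multiplier of $\mu(\sT)^N$ is the characteristic function of a positive variable with mean at most $Nw$. On $\Omega$ its modulus is therefore at least $1/2$. The multiplier of $\sT^b-1$ is $i\lambda w+O(\lambda^2w^2)$. Consequently $\|\sK f\|_2\ge N^{-C}w^\beta$.

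Finally, $\sK$ is convolution with a signed measure whose first absolute moment is $O(Nw)$. Thus $\|\sK f-\chi\sK q_1\|_2\le CN^2w$. As $\sK q_1=z_1'$, we get $e_A\ge N^{-C}w^\beta-CN^2w$. Compare this with $t\le CN^{11}w^{\beta_s}$.
\end{proof}

\noindent{\bf Proof of Theorem \ref{t:approx}}

Set $\cN_x=\{p_A:e_A^2>xt^2\}$. The second statement follows from Lemma \ref{l:energy}. By Lemma \ref{l:align}, the set of $x\in[1,2]$ for which $p_A$ lies in exactly one of $\cN_x$ and $\widehat\cN_x$ has length $O_P(N^{-2})$, simultaneously in $A$. Every $\Pi_\cN$ is a contraction in the supremum norm. Hence, in the corresponding operator norm,
\begin{equation}\label{eq:Pi}
\|\widehat\Pi-\Pi_n\|=O_P(N^{-1}).
\end{equation}
Lemma \ref{l:align} also gives $\sqrt n\{\widehat D_A/\widehat E_A-d(p_A)\}=O_P(N^{-1/3})$, simultaneously over the windows with $\widehat E_A>t^2$.

By Cs\"org\H o and R\'ev\'esz (1978), there are independent bridges $B_1,B_2$ with
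\[
\sup_p|\sqrt n(V_{j,\lceil np\rceil}-p)-B_j(p)|=O_P(n^{-1/2}\log n).
\]
Put $B=(B_1+B_2)/\sqrt2$ and $\tB=(B_2-B_1)/\sqrt2$. Then $\sqrt n\,\widehat d=\sqrt2\,\Pi_n\tB+O_P(N^{-1/3})$ uniformly. By the H\"older continuity of the bridges, the two order statistics in $\tD(p)$ have the population ranks
\[
p+\frac{B(p)\pm(\tB-\Pi_n\tB)(p)}{\sqrt{2n}}+O_P(N^{-1/3}n^{-1/2}),
\]
with the plus sign for $j=2$. Apply $\Q_j$ and use the H\"older continuity of $q_j$. \hfill$\square$

\medskip\noindent{\bf Proof of Corollary \ref{c:dom}}

Let $\cN$ be contained in all $\cN_x$. Conditioning on more variables reduces the residual variance. So any finite linear combination of values of $\tB-\Pi_{\cN_x}\tB$ has at most the variance that it has for $\tB-\Pi_\cN\tB$. By Minkowski's inequality the same holds for $\tB-\Pi_n\tB$. Thus the covariance of $W[\Pi_n]$ is dominated by that of $W_\cN$, and the inequality of Anderson (1955) gives
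\[
\Prob(|W[\Pi_n]|\le c+\delta/2\text{ on }I)\ge\Prob(|W_\cN|\le c+\delta/2\text{ on }I).
\]
For the first claim take $\cN=\emptyset$ and use Theorem \ref{t:approx}. For the second take $\cN=\{p_A:A\subset S\}$, and note that $\|\Pi_\cN\tB-\Pi_S\tB\|_\infty\to0$ in probability. \hfill$\square$

\subsection{Proofs of Section \ref{sec:bands}}

\noindent{\bf Proof of Theorem \ref{t:band}}

Let $\sigma(p)-\varepsilon_n$ be the standard deviation of $W[\Pi_n](p)$, and let $F_n$ be the distribution function of $M_n=\sup_I|W[\Pi_n]|/\sigma$. Let $W^\circ$ be the copy of $W[\Pi_n]$ built from the two bridges in $W^*$, and let $Y$ be the sum of their supremum norms.

The $\widehat q_j$ converge uniformly on $I$ at a polynomial rate. With \eqref{eq:Pi}, this gives $|W^*-W^\circ|\le\delta_nY$ and $|\widehat\sigma-\sigma|\le C\delta_n$ on $I$, where $\delta_n=O_P(N^{-1})$ does not depend on these bridges. Since $\sigma,\widehat\sigma\ge\varepsilon_n$, with probability tending to one
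\[
\sup_I|W^\circ|/\sigma\le\sup_I|W^*|/\widehat\sigma+\varepsilon_n^2Y .
\]
Then $\widehat c+\varepsilon_n/2\ge F_n^{-1}(1-\alpha-\pi_n)$, where $\pi_n=\Prob(2\varepsilon_nY>1)\to0$. This lower bound is non-random. Theorem \ref{t:approx} gives $\sup_I\sqrt n|\tD-\Delta|/\widehat\sigma\le M_n+o_P(\varepsilon_n)$, and the first claim follows.

In the second case, Lemmas \ref{l:align} and \ref{l:energy} show that, with probability tending to one, every $\widehat\cN_x$ contains all $p_A$ in a neighbourhood of $I$. The supremum over $I$ of the second term of $W^*$ then has conditional $L^2$-norm $O(N^{-1/3})=o(\varepsilon_n)$. Hence $\widehat\sigma=|q_2-q_1|/\sqrt2+o_P(1)$. As $\widehat\sigma\ge|\widehat q_2-\widehat q_1|/\sqrt2+\varepsilon_n$, we also have $\widehat c\le c_\alpha+o_P(1)$. \hfill$\square$

\medskip
The lower bound uses the following result.

\begin{theorem}[Nussbaum, 1996]\label{t:nuss}
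Consider the densities $f$ on $[0,1]$ that lie in a fixed H\"older ball with exponent greater than $1/2$ and are bounded below by a fixed positive constant. The Le Cam distance between $n$ independent observations from $f$ and the white noise model $dY=\sqrt f\,dy+\frac12n^{-1/2}d\mathbb W$ tends to zero.
\end{theorem}

\noindent{\bf Proof of Theorem \ref{t:minimax}}

Let $S_*=S$ if $\beta<\beta_s$, and $S_*=\emptyset$ otherwise. The distribution function of $\sup_I|W^0_{S_*}|/c$ is positive and log-concave on $(0,\infty)$, and hence continuous there. On $\mathcal P(\eta,L)$ we have $|W_{S_*}-W^0_{S_*}|\le C\eta(\|B\|_\infty+\|\tB\|_\infty)$ with an absolute constant $C$. Corollary \ref{c:dom} therefore shows that $\tD$ achieves at least $\Prob(|W_{S_*}^0|\le c\text{ on }I)$.

It remains to show that no estimator achieves more. There are three cases:
\[
\text{(a) }\beta<\beta_s,\qquad\text{(b) }\beta\ge s-1,\qquad\text{(c) }(2s+1)/6\le\beta<s-1 .
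\]
In case (c) we have $s>7/4$ and $\beta>3/4$.

\emph{Step 1: the submodel.} Consider the Hilbert space of pairs $u=(u_1,u_2)$ of absolutely continuous functions that vanish at $0$ and $1$ and agree on $S_*$, with squared norm $\int(u_1')^2+(u_2')^2$. The $C^\infty$ pairs whose components agree on a neighbourhood of $S_*$ are dense. Choose an orthonormal basis $u^{(i)}$ among them. For independent standard normal $\gamma_i$, the series $\sum\gamma_iu^{(i)}$ converges uniformly almost surely (It\^o and Nisio, 1968). Its limit has the law of
\begin{equation}\label{eq:IN}
2^{-1/2}\big(B-(\tB-\Pi_{S_*}\tB),\ B+(\tB-\Pi_{S_*}\tB)\big).
\end{equation}
Fix $D\in\mathbb N$ and $\eta>0$. Let $u=\sum_{i\le D}\theta_iu^{(i)}$, where $\theta$ lies in a ball of $N(0,D\,\mathrm{Id})$-probability at least $1-\eta$. Put $\phi_j(v)=v+u_j(v)/\sqrt n$.

Fix an integer $m$ with $(m+1)(1-\beta)>1$. Fix also a law with finite support in $\R\setminus\{0\}$ whose first $m$ moments are those of $N(0,1)$. Gauss--Hermite quadrature with an even number of nodes provides one. Let the $\sigma_{lk}$ take values in its support. For an integer $M$, chosen in Step 2, put
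\[
\psi_{lk}(v)=M^{-l\beta}\sin(2\pi M^lv)\,1\{k\le M^lv<k+1\},\qquad0\le k<M^l .
\]
Choose positive $\bar q_j\in C^\infty[0,1]$ within $\eta/4$ of $q_j^0$ on $J$, and define
\[
\kappa_j=\bar q_j+\sum_{l_1\le l<l_0}\sum_k\psi_{lk},\qquad r=\sum_{l\ge l_0}\sum_k\sigma_{lk}\psi_{lk},\qquad\Q_j=K_j\circ\phi_j+R,
\]
where $K_j(v)=\int_0^v\kappa_j$ and $R(v)=\int_0^vr$. The level $l_1$ is fixed and so large that $\sum_{l\ge l_1}M^{-l\beta}$ is below $\eta/4$ and below $\min_j\min\bar q_j/2$.

In cases (a) and (b) we take $l_0=\infty$, so that $r=0$. In case (a) we keep only the $\psi_{lk}$ supported in $S'$, the union of the closed cells of level $l_1$ that meet $S$. We also take $l_1$ so large that $u_1=u_2$ on a neighbourhood of $S'$ for all $\theta$. In case (c), let $w_0=M^{-l_0}$ be the largest power of $M$ with
\begin{equation}\label{eq:w0}
nw_0^{4\beta-1}\le\epsilon^2,
\end{equation}
where $\epsilon\in(0,1)$ is fixed in Step 4.

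In all cases $\kappa_j$ and $q_j$ converge uniformly to a function $\kappa_j^\infty$. This limit does not depend on $(\theta,\sigma)$ and is within $\eta/2$ of $q_j^0$ on $J$.

\emph{Step 2: the submodel lies in $\mathcal P(\eta,L)$ for some $L$ and all large $n$.} Level $l$ of either series is $O(M^{-l\beta})$ and has Lipschitz constant $O(M^{l(1-\beta)})$. Hence $\kappa_j$, $r$ and $q_j$ are bounded in $C^\beta$.

Let $M^{-l}/8\le h\le M^{-l}/4$ and $|A|\ge4M^{-l}$, with $A\cup(A+h)\subset S$. The $h$-increments of level $l$ have root mean square at least $c_0M^{-l\beta}$ on $A$. For $l\ge l_0$ this follows by integrating over the first halves of the cells. For $l<l_0$ it follows from the formula for a difference of sines, as $\phi_j'\to1$. The other levels together contribute at most $C_0M^{-l\beta}(M^{-\beta}+M^{\beta-1})$. The constants $c_0$ and $C_0$ depend only on $\beta$ and the law of the $\sigma_{lk}$. The smooth functions $\bar q_j$ and $\phi_j'$ contribute $O(h)$. So, for a large fixed $M$ and all large $l$, the increments of $q_j$ have root mean square at least $c_0M^{-l\beta}/2$.

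For general $h\le|A|/L$, take the largest $l$ with $h\le M^{-l}/8$, and an integer $i\le M$ with $M^{-l}/8\le ih\le M^{-l}/4$. If $L$ is large, the previous bound applies to the $ih$-increments on the left half of $A$. Each is a sum of $i$ increments of step $h$ within $A$, so the triangle inequality gives Assumption \ref{a:rough}.

It remains to bound $\Delta=K_2\circ\phi_2-K_1\circ\phi_1$ in $C^s$. In case (a) the integrated series vanishes outside $S'$, and $\phi_1=\phi_2$ near $S'$, so the series cancels. In case (b) we use $C^\beta\subset C^{s-1}$. In case (c), level $l$ contributes
\[
\frac{u_2-u_1}{\sqrt n}\int_0^1M^{-l\beta}\sin\big[2\pi M^l\{\phi_1+x(\phi_2-\phi_1)\}\big]dx,
\]
which has $C^s$-norm $O(n^{-1/2}M^{l(s-\beta)})$. The sum over $l<l_0$ is $O(n^{-1/2}w_0^{-(s-\beta)})$. This is bounded because $2(s-\beta)\le4\beta-1$.

\emph{Step 3: white noise.} The function $K_j$ does not depend on $(\theta,\sigma)$. We may therefore apply $K_j^{-1}$ to the $j$-th log-sample without loss of information. The transformed quantile function $Y_j=K_j^{-1}\circ\Q_j$ maps $[0,1]$ onto itself, and
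\[
Y_j'=\frac{(\kappa_j\circ\phi_j)\phi_j'+r}{\kappa_j\circ Y_j}.
\]
In cases (a) and (b) we have $Y_j=\phi_j$. In case (c) we have $\|Y_j-\phi_j\|_\infty\le C\|R\|_\infty\le Cw_0^{1+\beta}$ and $\|r\|_\infty\le Cw_0^\beta$. The transformed density $f_j$ then satisfies
\[
\frac1{f_j}=1+\frac{u_j'}{\sqrt n}+\frac{r\circ\phi_j^{-1}}{\kappa_j}+O(w_0^{\beta(1+\beta)})+o(n^{-1/2}).
\]
Since $2\beta(1+\beta)>4\beta-1$, both $w_0^{\beta(1+\beta)}$ and $\|r\|_\infty^2$ are $o(n^{-1/2})$. In all cases, uniformly on $[0,1]$ and in $(\theta,\sigma)$,
\[
-2\sqrt n\big(\sqrt{f_j}-1\big)=u_j'+\sqrt n\,\frac{r\circ\phi_j^{-1}}{\kappa_j}+o(1).
\]
The $f_j$ are bounded away from zero. They are bounded in $C^1$ in cases (a) and (b), and in $C^\beta$ with $\beta>3/4$ in case (c). Apply Theorem \ref{t:nuss} to each sample. At a cost of $o(1)$ in coverage, we may assume that we observe, in $L^2[0,1]^2$,
\begin{equation}\label{eq:wn}
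u'+\sum_{l\ge l_0}\sum_k\sigma_{lk}\,g^u_{lk}+\text{white noise},\qquad g_{lk}^u=\sqrt n\Big(\frac{\psi_{lk}\circ\phi_j^{-1}}{\kappa_j}\Big)_{j=1,2}.
\end{equation}

\emph{Step 4: the fine structure is uninformative.} This step is needed only in case (c). The target $\Delta$ does not depend on $\sigma$. We average over independent $\sigma_{lk}$ with the law from Step 1.

First replace the $\sigma_{lk}$, one at a time, by standard normal variables. By the matching moments and Taylor's formula for the normal density in $L^1$, each replacement costs at most $C\|g_{lk}^u\|^{m+1}$ in total variation. We have $\|g^u_{lk}\|\le C\sqrt nM^{-l(\beta+1/2)}$, and the tails of the series tend to zero in $L^2$. By \eqref{eq:w0}, the total cost is at most
\[
Cw_0^{-1}\big(\sqrt n\,w_0^{\beta+1/2}\big)^{m+1}\le Cw_0^{(m+1)(1-\beta)-1}\to0 .
\]

The observation is now Gaussian with mean $u'$ and covariance $\Sigma_u=\mathrm{Id}+\sum_lG_{l,u}G_{l,u}^*$, where $G_{l,u}$ has the columns $g_{lk}^u$. These columns are orthogonal, so $\|G_{l,u}\|_{\rm op}\le C\sqrt nM^{-l(\beta+1/2)}$. Each difference $g_{lk}^u-g_{lk}^0$ is bounded by $CM^{l(1-\beta)}$ and is supported on a set of measure $O(M^{-l})$. Hence $\|G_{l,u}-G_{l,0}\|_{\rm HS}\le CM^{l(1-\beta)}$ in the Hilbert--Schmidt norm, and
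\[
\|\Sigma_u-\Sigma_0\|_{\rm HS}\le C\sqrt n\sum_{l\ge l_0}M^{-l(2\beta-1/2)}\le C\big(nw_0^{4\beta-1}\big)^{1/2}\le C\epsilon,
\]
where $C$ does not depend on $\epsilon$.

For Gaussian laws with equal means and covariances at least $\mathrm{Id}$, the total variation distance is at most $3/2$ times the Hilbert--Schmidt distance of the covariances. See Devroye et al.\ (2018); the bound is dimension-free and extends by finite-dimensional projection. Choose $\epsilon$ so that replacing $\Sigma_u$ by $\Sigma_0$ costs at most $\eta$. After this replacement the double sum in \eqref{eq:wn} is independent noise whose law does not depend on $u$. It can be absorbed into the randomization of the estimator.

\emph{Step 5: the Gaussian shift.} We are left with observing $u'$ in white noise. A sufficient statistic is $\theta+N(0,\mathrm{Id})$. Uniformly on the ball,
\[
\sqrt n\{\Delta-(K_2-K_1)\}=\kappa_2^\infty u_2-\kappa_1^\infty u_1+o(1).
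\]
Under the prior $N(0,D\,\mathrm{Id})$, the posterior law of $u$ is a translate of the law of $\Gamma=(\Gamma_1,\Gamma_2)=\{D/(D+1)\}^{1/2}\sum_{i\le D}\gamma_iu^{(i)}$. By Anderson's inequality, the posterior probability of a band of given width is largest when it is centred at the posterior mean. We add $\eta$ for Step 4 and $\eta$ for the prior mass outside the ball. For all large $L$ this gives
\begin{multline*}
\limsup_{n\to\infty}\sup_T\inf_{\mathcal P(\eta,L)}\Prob\big(\sqrt n|T-\Delta|\le c\text{ on }I\big)\\
\le\Prob\big\{|q_2^0\Gamma_2-q_1^0\Gamma_1|\le c+\eta(1+|\Gamma_1|+|\Gamma_2|)\text{ on }I\big\}+2\eta .
\end{multline*}
Let $\eta\to0$ and then $D\to\infty$. By \eqref{eq:IN}, $q_2^0\Gamma_2-q_1^0\Gamma_1$ converges in law to $W^0_{S_*}$ in $C(I)$. The set $\{f:|f|\le c\}$ is closed, so $\mathcal C\le\Prob(|W^0_{S_*}|\le c\text{ on }I)$. \hfill$\square$

\medskip
For Theorem \ref{t:kolm} we use a special case of a rearrangement inequality on spheres.

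\begin{theorem}[Burchard and Schmuckenschl\"ager, 2001]\label{t:rearr}
Let $A_1,\dots,A_m$ be arcs of given lengths on a circle, and let $k_i\ge0$ be non-increasing functions. The integral of $\prod_{i<m}k_i\{\mathrm{dist}(x_i,x_{i+1})\}$ over $A_1\times\dots\times A_m$ is largest when the arcs have a common centre.
\end{theorem}

\noindent{\bf Proof of Theorem \ref{t:kolm}}

The process $W_\emptyset$ has the law of $q_2B_2-q_1B_1$ for a planar Brownian bridge $(B_1,B_2)$. By continuity it suffices to consider finitely many points $p_1<\dots<p_m$. Let $(r_i,\varphi_i)$ be the polar coordinates of the bridge at $p_i$. The joint density is a function of the radii times
\[
\prod_{i<m}\exp\{a_i\cos(\varphi_{i+1}-\varphi_i)\},\qquad a_i=\frac{r_ir_{i+1}}{p_{i+1}-p_i}.
\]
The constraints are $r_i|\cos(\varphi_i-\vartheta_i)|\le c(p_i)\{q_1(p_i)^2+q_2(p_i)^2\}^{-1/2}$ for certain angles $\vartheta_i$. They are invariant under each map $\varphi_i\mapsto\varphi_i+\pi$. Averaging over these maps replaces every exponential by $\cosh\{a_i\cos(\varphi_{i+1}-\varphi_i)\}$, which is a non-increasing function of the distance on the circle $\R/\pi\mathbb Z$.

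For fixed radii, the $i$-th constraint describes an arc of this circle centred at $\vartheta_i+\pi/2$, whose length does not depend on $\vartheta_i$. By Theorem \ref{t:rearr}, the probability is largest when all $\vartheta_i$ are equal. In that case the constraints involve a single Brownian bridge, which gives the stated bound. \hfill$\square$

\end{document}
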